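# Real symmetric random matrices at intermediate scalings: a coupling of the whole bulk with the GOE, for entries with a continuous component

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real symmetric matrices of order $n$ with centered, independent, identically distributed entries of variance $1/n$, whose $k$-th absolute moments are $O(n^{-1-\alpha(k-2)})$, where $0<\alpha\le 1/2$. This includes randomly weighted graphs of mean degree $n^{2\alpha}$, with $\alpha$ arbitrarily small. We assume that the rescaled entries have a uniform component. Then all the bulk eigenvalues can be coupled at once with those of the Gaussian orthogonal ensemble. Apart from a small analytic displacement, the error is $n^{-1-\alpha/20+\epsilon}$, which is below the level spacing. Two such ensembles with enough equal moments can be coupled without any displacement. The spectral edges and purely discrete entries are not covered.

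## 1 Introduction

Large random matrices with independent entries are expected to have the same spectra as the invariant ensembles. This can be read at three levels of detail.

1) The density of eigenvalues has the same limit.

2) A bounded number of neighbouring eigenvalues have the same statistics.

3) After a smooth unfolding, the two lists of eigenvalues can be realized on one probability space so that they agree term by term, with an error smaller than the level spacing.

This paper reaches the third level, in the bulk, for matrices of order $n$ which may have as few as $n^{1+2\alpha}$ non-zero entries.

Let $S$ be real symmetric, with independent entries $s_{ij}$, $i\le j$, all distributed as a variable $v$ whose law depends on $n$. Fix $0<\alpha\le1/2$ and put $q=n^\alpha$, $p=q^2/n$. We make two assumptions, with constants independent of $n$.

**(A)** $\langle v\rangle=0$, $\langle v^2\rangle=1/n$, and $\langle|v|^k\rangle\le C_k\,n^{-1}q^{2-k}$ for every $k\ge2$.

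**(B)** On some fixed interval $I$ of positive length, the law of $qv$ dominates $c_0p$ times Lebesgue measure, where $c_0>0$.

The main example is the diluted matrix, where $v=\xi/q$ with probability $p$ and $v=0$ otherwise. The weight $\xi$ may be any centered variable of variance one, with all moments finite, whose law dominates a multiple of Lebesgue measure on some interval.

Assumption (A) describes the intermediate scalings of Cicuta [1]. They fill the sector between the sparse scaling $\alpha=0$ and the Wigner scaling $\alpha=1/2$. From exact evaluations of low traces he observed that they all appear to give Wigner's limit. At the first level this follows from Pastur's theorem [2]. The second level was reached in [4] for $\alpha>1/3$ and in [5] for every $\alpha>0$. See also [6] for graphs of slowly diverging degree and [7] for the edges. None of these results needs (B).

The scaling does affect the positions of the eigenvalues. The tables of [1] give
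$$\frac1n\langle{\rm Tr}\,S^4\rangle=2-\frac2n+n\langle v^4\rangle ,$$
and the last term has order $q^{-2}$. He [8] showed that single bulk eigenvalues away from zero fluctuate on the scale $n^{-1/2}q^{-1}$. For $\alpha<1/2$ both effects exceed the spacing $1/n$. We prove that all such effects are contained in one analytic function.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $S$. Let $\mu_1\le\dots\le\mu_n$ be those of a GOE matrix $G$, whose entries have variance $(1+\delta_{ij})/n$.

**Theorem 1.** *Assume (A) and (B), and fix $0<\kappa<1/2$ and $\epsilon,D>0$. For large $n$ there is a coupling of $\lambda$, $\mu$ and a random function $\varphi$ such that, with probability at least $1-n^{-D}$,*
$$\max_{\kappa n\le k\le(1-\kappa)n}\big|\lambda_k-\mu_k-\varphi(k/n)\big|\le n^{-1-\alpha/20+\epsilon}.$$
*On the same event $\varphi$ is real on $[\kappa,1-\kappa]$, and it is holomorphic and bounded by $n^{-\alpha+\epsilon}$ in a complex neighbourhood of this interval which does not depend on $n$.*

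**Theorem 2.** *There is an integer $K=K(\alpha,D)$ with the following property. Suppose that $S$ and $\widehat S$ satisfy (A) and (B), and that their entries have the same first $K$ moments. Then, for fixed $\kappa,\epsilon$ and large $n$, they can be coupled so that, with probability at least $1-n^{-D}$,*
$$\max_{\kappa n\le k\le(1-\kappa)n}|\lambda_k-\widehat\lambda_k|\le n^{-1-\alpha/20+\epsilon}.$$

Under (A) and (B), Theorem 1 has two immediate consequences.

a) The function $\varphi$ may be replaced by a polynomial of degree $O(\log n)$. At this precision, $O(\log n)$ collective coordinates account for all that is not universal in the bulk.

b) All bulk gaps satisfy $|n(\lambda_{k+1}-\lambda_k)-n(\mu_{k+1}-\mu_k)|\le3n^{-\alpha/20+\epsilon}$ simultaneously. Hence every function of the entire sequence of rescaled bulk gaps which is bounded and Lipschitz for the maximum norm, uniformly in $n$, has the same asymptotic expectation as for the GOE.

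For matrices which already contain a GOE component, eigenvalues can be coupled through Dyson Brownian motion [9, 10, 11]. That component is usually removed in one of two ways. The reverse heat flow [12] needs a smooth density, whereas almost all entries of a diluted matrix vanish. Moment matching [13] needs observables which change little when one entry changes. Here one entry moves each eigenvalue by about $1/q$ spacings, so it moves the whole list by a Euclidean distance $\sqrt n/q$, which is large when $\alpha<1/2$.

We therefore create the Gaussian component gradually. Section 2 builds a path of ensembles with constant moments along which this component grows. Section 3 transports the logarithm of the characteristic polynomial along the path, at a resolution adapted to the component already present. Section 4 recovers single eigenvalues from this coarser information. Section 5 proves the theorems.

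The use of a continuity equation to bound a transport distance is inspired by the Stein kernel method of [14]. The characteristics and the maximum principle in Section 4 adapt ideas from [11, 15, 16].

## 2 Ensembles with equal moments

**Notation.** Put $\ell=q^{1/20}$. We write $U\prec V$ if for all $\epsilon,D>0$ one has $\mathbb P(|U|>n^\epsilon V)\le n^{-D}$ for large $n$, uniformly in all parameters. "With high probability" means with probability at least $1-n^{-D}$ for every $D$. Bounds which depend on a spectral parameter or on a time hold simultaneously in these parameters, by a union bound over a grid of polynomial size.

Let $F_{sc}$ and $m_{sc}$ be the distribution function and the Stieltjes transform of the semicircle law on $[-2,2]$. Fix $b<2$ with $F_{sc}(-b)<\kappa/4$. An estimate holds *in the bulk* if it holds when the energy, or the real part of $z$, lies in any fixed compact subset of $(-b,b)$.

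For a symmetric matrix $H$ with eigenvalues $x_k$, and $z=E+{\rm i}\eta$ with $\eta>0$, put
$$R(z)=(H-z)^{-1},\qquad m_H=\frac1n{\rm Tr}\,R,\qquad L_H(z)=\sum_k\log(x_k-z),\qquad N_H(E)=\#\{k:x_k\le E\}.$$
We also write $m_x,L_x,N_x$. A prime denotes a derivative in $z$. With $P_z(\xi)=\eta/|\xi-z|^2$,
$$L_H'=-n\,m_H,\qquad {\rm Im}\,L_H(z)=-\int P_z(\xi)N_H(\xi)\,d\xi. \tag{2.1}$$

**The local law.** Let $H$ have independent centered entries which obey the moment bounds in (A), with variance $1/n$ off the diagonal. For $|E|\le5$ and $(2n\ell)^{-1}\le\eta\le3$,
$$\max_{i,j}|R_{ij}|\prec1+\frac1{n\eta},\qquad |m_H-m_{sc}|\prec\frac1q+\frac1{n\eta},\qquad(\|H\|-2)_+\prec q^{-1/2}. \tag{2.2}$$
This is [3, Theorem 2.8 and Lemma 4.3], with the hypotheses in the form used in [17]. The range $\eta\le n^{-1+\epsilon}$ follows by monotonicity. Other variances are treated by rescaling.

We use the following standard consequences:
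$$\sup_E\Big|\frac{N_H(E)}n-F_{sc}(E)\Big|\prec\frac1q,\qquad\max_k|x_k-F_{sc}^{-1}(k/n)|\prec q^{-1/2}=\ell^{-10}. \tag{2.3}$$
Every interval of length $l$ contains $\prec1+nl$ eigenvalues. If it lies in the bulk and $l\ge n^{-1+\epsilon}$, then with high probability it contains at least $cnl$ of them. By (2.1),
$$|{\rm Im}\,L_H(E+{\rm i}/n)+\pi N_H(E)|\prec1. \tag{2.4}$$

Call $H$ *admissible* if its entries are independent and centered, they satisfy (B) and the moment bounds in (A) uniformly, and the off-diagonal variances all equal $\varsigma/n$ with $|\varsigma-1|\le n^{-1/2}$.

**A path of distributions.**

**Lemma 1.** *Let $\nu$ be the law of $q$ times an entry of an admissible matrix, and fix $K\ge2$. There are a constant $t_*>0$, probability laws $\rho_t$ and functions $\sigma_t$, $0\le t\le2t_*$, such that $\rho_0=\nu$, $\frac12\nu\le\rho_t\le\frac32\nu$, and*
$$\int Y^k\sigma_t\,d\rho_t=0\quad(0\le k\le K),\qquad\int|\sigma_t|\,d\rho_t\le C,\qquad|\sigma_t|\le\frac Cp, \tag{2.5}$$
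$$\frac d{dt}\int f\,d\rho_t=\frac p2\int(\sigma_t-1)\,\frac{d^2f}{dY^2}\,d\rho_t .$$

*Proof.* Choose smooth functions $\phi_0,\dots,\phi_K$, compactly supported inside $I$, with $\int Y^k\phi_j\,dY=\delta_{jk}$. Define $M_k(t)$ by
$$M_k(0)=\int Y^kd\nu,\qquad \dot M_k=-\frac p2k(k-1)M_{k-2}.$$
These functions are bounded for $t\le1$. Put
$$\psi_t=\sum_{k=0}^KM_k(t)\phi_k,\qquad\rho_t=\nu-\frac p2\Big(\int_0^t\partial_Y^2\psi_s\,ds\Big)dY .$$
If $t_*$ is small, the subtracted density is at most $c_0p/2$ in absolute value. So (B) gives $\frac12\nu\le\rho_t\le\frac32\nu$.

Two integrations by parts show that the $k$-th moment of $\rho_t$ is $M_k(t)$ for $0\le k\le K$. It therefore equals the $k$-th moment of $\psi_t\,dY$. Let $1-\sigma_t$ be the density of $\psi_t\,dY$ with respect to $\rho_t$. All the assertions follow. ∎

We may decrease $t_*$ whenever this is convenient. Given an admissible $H$, let $X_t$ have independent entries $X_e=Y_e/q$, where $e=(i,j)$ and $i\le j$. Off the diagonal $Y_e$ has law $\rho_t$, and we put $\sigma_e=\sigma_t(Y_e)$. On the diagonal it has law $\rho_{2t}$, and $\sigma_e=2\sigma_{2t}(Y_e)$. With an independent GOE matrix $G$, define
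$$Z_{t,u}=X_t+\sqrt{t-u}\;G,\qquad W_t=Z_{t,0},\qquad0\le u\le t\le t_* .$$
Thus $W_0=H$, and adding to $Z_{t,u}$ an independent copy of $\sqrt u\,G$ gives the law of $W_t$.

Let $\partial_e$ be the derivative in the entry $e$. By Lemma 1 and the heat equation, for smooth $F$ with bounded derivatives,
$$\frac d{dt}\,\mathbb E\,F(Z_{t,u})=\frac1{2n}\sum_e\mathbb E\big[\sigma_e\,\partial_e^2F(Z_{t,u})\big]. \tag{2.6}$$
The same identity holds for polynomials. By (2.5), the first $K$ moments of the entries of $Z_{t,u}$ do not depend on $t$.

Each $W_t$ is admissible, since convolution with a Gaussian of bounded variance preserves (B). If $H=S$ and $u\le n^{-1/2}$, then $Z_{t,u}$ is admissible too.

**Tame functions.** Let $J_e=\partial_eH$. Call a smooth function $F$ *tame of size* $A$ at $H$ if each of its derivatives is bounded everywhere by $A$ times a power of $n$, and for each fixed $k\ge0$,
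$$\max_e\ \sup_{|a|\le\ell/q}|\partial_e^kF(H+aJ_e)|\prec A\,q^{k/2}.$$
A product of tame functions is tame, and the sizes multiply.

**Lemma 2.** *Let $F$ be tame of size $A$ at $Z_{t,u}$, and let $U$ be a bounded function of the $X_f$, $f\ne e$. For large $n$,*
$$|\mathbb E[\sigma_e\,U\,F(Z_{t,u})]|\le\|U\|_\infty\,A\,q^{-K/2}.$$

*Proof.* Expand $F$ in $X_e$ around zero to order $K$. The polynomial part has zero expectation by (2.5). Since $|X_e|\prec1/q$, the remainder is $\prec Aq^{-(K+1)/2}$. Now use $\mathbb E|\sigma_e|\le C$. The exceptional event contributes a negligible amount because of the polynomial bounds. ∎

For resolvents the supremum over $a$ is harmless. Indeed $|a|\max|R_{ij}|\prec\ell^2/q$ by (2.2). The resolvent expansion and its derivative in $z$ then show that adding $aJ_e$ increases $\max|R_{ij}(z)|$ and $\max|R'_{ij}(z)|$ at most by a constant factor.

**Smoothness of the resolvent.** The term $1/q$ in (2.2) is much too large for our purpose. The next lemma shows that it comes from a slowly varying function of $z$.

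**Lemma 3.** *Let $H$ be admissible and $b_1<2$. For $|E|\le b_1$ and $(2n\ell)^{-1}\le\eta\le2$,*
$$\eta\,|R'_{ij}(z)|\prec\eta+\frac1{\sqrt{n\eta}}+\frac1{n\eta},\qquad|m_H'(z)|\prec1+\frac1{n\eta^2}.$$

*Proof.* If $\eta\le n^{-1+\epsilon}$, both bounds follow, up to a factor $n^\epsilon$, from $\eta|R'_{ij}|\le\max_k{\rm Im}\,R_{kk}$ and (2.2).

For larger $\eta$, fix an integer $r$ and let $F$ be $|R'_{ij}|^{2r}$ or $|m'|^{2r}$. Since $R'=R^2$, (2.2) shows that $\partial_e^2F$ is tame of size $qn^{4r}$ at every $W_t$. Build the path with $K$ large in terms of $r$ and $\alpha$. Then (2.6) and Lemma 2 give
$$|\mathbb EF(H)-\mathbb EF(W_{t_*})|\le1.$$
For $W_{t_*}=X_{t_*}+\sqrt{t_*}\,G$ the two bounds are proved in (6.3) of the Appendix. As $r$ is arbitrary, Markov's inequality transfers them to $H$. ∎

## 3 Coupling of the determinants

From now on the path starts at $H=S$. Let
$$\mathcal D(\eta)=\{z:\ |{\rm Re}\,z|\le b,\ \eta\le{\rm Im}\,z\le1\}.$$

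**Proposition 4.** *Fix $D$, and let $K$ be large in terms of $\alpha$ and $D$. Let $0\le u\le n^{-1/2}$, $u\le t\le t_*$ and $(n\ell)^{-1}\le\eta\le1$. Suppose that one of the following holds:*

*(i) $t\le\min(n^{-1/2},\,\ell^4\eta)$;*

*(ii) $\eta\ge n^{-1/2}/\ell$.*

*Then $Z_{u,u}$ and $Z_{t,u}$ can be coupled so that, with probability at least $1-n^{-D}$,*
$$\sup_{z\in\mathcal D(\eta)}|L_{Z_{u,u}}(z)-L_{Z_{t,u}}(z)|\le1/\ell. \tag{3.1}$$

The proof takes the rest of this section.

**Coordinates.** Choose centres $\zeta\in\mathcal D(\eta)$ such that the discs of radius ${\rm Im}\,\zeta/8$ around them cover $\mathcal D(\eta)$, with $O(1/\tau)$ centres at heights between $\tau$ and $2\tau$. Let $\Theta(H)$ be the vector formed by the real and imaginary parts of $L_H({\rm i})$ and of
$$\frac1{k!}\Big(\frac{{\rm Im}\,\zeta}2\Big)^kL_H^{(k)}(\zeta),\qquad1\le k\le5\log n .$$
It has at most $n^2$ coordinates.

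Each point of $\mathcal D(\eta)$ can be joined to ${\rm i}$ in $O(\log n)$ steps, each lying in a disc $|z-\zeta|\le{\rm Im}\,\zeta/4$. In such a disc the $k$-th Taylor term of $L_H$ is at most $n4^{-k}$. Hence, for any two matrices,
$$\sup_{\mathcal D(\eta)}|L_{H_1}-L_{H_2}|\le C\log n\,\big(\|\Theta(H_1)-\Theta(H_2)\|_\infty+n^{-2}\big). \tag{3.2}$$

For $e=(i,j)$ and $k\ge1$, the function $\partial_e^kL_H$ is a homogeneous polynomial of degree $k$ in $R_{ii},R_{ij},R_{jj}$. Consider a coordinate whose centre has height $\tau$. By Cauchy's estimate for $\partial_e^kL_H'$, (2.2) and Lemma 3, its $k$-th derivative is
$$\prec\ell^{k-1}\Big(\tau+\frac1{\sqrt{n\tau}}+\frac1{n\tau}\Big).$$
Sum the squares over the centres. For admissible $H$ we obtain
$$\|\partial_e^k\Theta\|_\infty\prec\ell^k,\qquad\|\partial_e^k\Theta\|_2\prec\ell^k\,\Gamma,\qquad\text{where }\ \Gamma=1+\frac1{\sqrt n\,\eta}. \tag{3.3}$$
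The same bounds hold at $H+aJ_f$, for every entry $f$ and $|a|\le\ell/q$.

Let $g$ be an independent standard Gaussian vector, and put
$$\Xi_s=\Theta(Z_{s,u})+\ell^{-2}g,\qquad u\le s\le t.$$
It is enough to couple $\Xi_u$ and $\Xi_t$ so that $\|\Xi_u-\Xi_t\|_\infty\le\ell^{-2}$ with probability at least $1-n^{-D-1}$. Indeed, we can then sample each matrix and its vector $g$ conditionally on its $\Xi$. Since $\|g\|_\infty\le\log n$ with high probability, (3.2) gives (3.1).

**Case (ii).** Let $|f|\le1$ be measurable, and put $F(H)=\mathbb E_gf(\Theta(H)+\ell^{-2}g)$. The $j$-th derivative of this Gaussian average with respect to $\Theta$ is a multilinear form of Euclidean norm at most $C_j\ell^{2j}$.

Here $\Gamma\le2\ell$, so (3.3) and the chain rule give $|\partial_e^kF|\prec\ell^{4k}$. Thus $\partial_e^2F$ is tame of size $q$, uniformly in $f$. By (2.6) and Lemma 2, the total variation distance between $\Xi_u$ and $\Xi_t$ is at most $nq^{1-K/2}$. This is smaller than $n^{-D-1}$ for large $K$.

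**Case (i).** Let $f$ be smooth and compactly supported. Apply (2.6), and integrate one derivative of $f$ by parts in $g$. This gives
$$\frac d{ds}\mathbb Ef(\Xi_s)=\mathbb E\big[V_s\cdot\nabla f(\Xi_s)\big],\qquad V_s=\frac1{2n}\sum_e\sigma_e\Big(\partial_e^2\Theta+\ell^2\,(g\cdot\partial_e\Theta)\,\partial_e\Theta\Big).$$
So the laws of $\Xi_s$ solve the continuity equation with velocity field $\mathbb E[V_s\mid\Xi_s]$.

A weakly continuous solution of this equation, with square integrable velocity, is the family of marginals of a random integral curve of the field [18, Theorem 8.2.1]. The endpoints of that curve give a coupling. By the inequalities of Minkowski and Jensen, each coordinate satisfies
$$\|\Xi_t^a-\Xi_u^a\|_{L^{2r}}\le\int_u^t\|V_s^a\|_{L^{2r}}\,ds. \tag{3.4}$$

Write $V^a_s=(2n)^{-1}\sum_e\sigma_eF_e$. Since $g$ is independent of the matrix, (3.3) gives $|F_e|\prec\ell^4\Gamma$. Also, for fixed $g$, the function $F_e$ is tame of size $n^3(1+\|g\|_\infty)$. Expand $\mathbb E(\sum_e\sigma_eF_e)^{2r}$ as a sum over $(e_1,\dots,e_{2r})$. There are two kinds of terms.

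First, suppose that some entry occurs exactly once. Apply Lemma 2 to it, taking for $U$ the product of the other factors $\sigma$. All these terms together contribute at most $n^{13r}q^{-K/2}$. This is at most $1$ when $K\ge26r/\alpha$.

Second, suppose that there are $j\le r$ distinct entries, each repeated. There are $O(n^{2j})$ such terms. By (2.5), $\mathbb E|\sigma_e|^k\le C_kp^{1-k}$, so each term is at most $n^\epsilon p^{j-2r}(\ell^4\Gamma)^{2r}$. Since $n^2p\ge1$, the value $j=r$ dominates.

We conclude that $\|V_s^a\|_{L^{2r}}\le n^\epsilon p^{-1/2}\ell^4\Gamma$. As $p^{-1/2}=\sqrt n/q$, the right side of (3.4) is at most
$$n^\epsilon\,\frac{\ell^4}q\Big(t\sqrt n+\frac t\eta\Big)\le\ell^{-11}.$$
Therefore $\|\Xi_t-\Xi_u\|_\infty>\ell^{-2}$ has probability at most $n^2\ell^{-18r}$. Choose $r$ large, and then $K$. ∎

## 4 From determinants to eigenvalues

The eigenvalues of a matrix plus a symmetric matrix Brownian motion, distributed as $\sqrt s\,G$ at time $s$, follow Dyson Brownian motion:
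$$dx_k=\sqrt{\frac2n}\,dB_k+\frac1n\sum_{l\ne k}\frac{ds}{x_k-x_l}. \tag{4.1}$$
This equation has a unique strong solution, with no collisions at positive times [19, Section 4.3]. Itô's formula gives
$$dL_x=-\Big(\frac n2m_x^2+\frac12m_x'\Big)ds+\sqrt{\frac2n}\sum_k\frac{dB_k}{x_k-z}, \tag{4.2}$$
$$dm_x=\Big(m_xm_x'+\frac{m_x''}{2n}\Big)ds-\sqrt{\frac2{n^3}}\sum_k\frac{dB_k}{(x_k-z)^2}. \tag{4.3}$$

All solutions below are driven by the same Brownian motions. The difference $d_k=x_k-y_k$ of two solutions satisfies
$$\dot d_k=\frac1n\sum_{l\ne k}\frac{d_l-d_k}{(x_k-x_l)(y_k-y_l)}. \tag{4.4}$$
The coefficients are positive, so the motion preserves the coordinatewise order. It also commutes with translations.

Let $\ell^3/n\le T\le1$, and put
$$h=\ell/n,\qquad T_0=T-\ell^2/n,\qquad\theta=\ell^{-7}.$$

**Slowly varying displacements.**

**Lemma 5.** *Suppose that with high probability, for all $s\in[T_0,T]$, the solution $y$ lies in $[-4,4]$ and $|m_y(z)|\le C$ for ${\rm Im}\,z\ge h$.**Let $\beta$ be a $\theta$-Lipschitz function, known at time $T_0$. Let $\tilde y$ be the solution started at time $T_0$ from $y_k+\beta(y_k)$. Then, for all $k$ and all $s\in[T_0,T]$,*
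$$|\tilde y_k(s)-y_k(s)-\beta(y_k(s))|\prec\frac1{n\ell}.$$

*Proof.* Fix $E\in[-4,4]$, and start solutions $y^\pm$ from $y_k\pm\theta|y_k-E|$. By monotonicity,
$$y^-+\beta(E)\le\tilde y\le y^++\beta(E).$$
Put $h_1=\ell^3/n$, $z=E+{\rm i}h_1$ and
$$\Phi(s)={\rm Im}(L_{y^+}-L_y)(z)=\sum_k\int_{y_k}^{y_k^+}P_z(\xi)\,d\xi.$$
Every term of this sum is non-negative. The bound on $m_y$ gives $\Phi(T_0)\le C\theta nh_1\log n$, which is at most $\Phi_0:=\ell^{-4}\log^2n$. Moreover,
$$\sum_k\Big|\frac1{y_k^+-z}-\frac1{y_k-z}\Big|\le\frac\Phi{h_1},\qquad|m'_{y^+}-m'_y|\le\frac{2\Phi}{nh_1^2}.$$

Stop the process when $\Phi$ reaches $2\Phi_0$. By (4.2), the total drift up to that time is at most $C\Phi_0/\ell$, and the quadratic variation is at most $C\Phi_0^2/\ell^4$. Hence, with high probability, $\Phi\le2\Phi_0$ throughout.

If $|y_k(s)-E|\le1/n$, the $k$-th term of $\Phi$ alone gives
$$0\le y_k^+-y_k\le Ch_1\Phi_0\prec\frac1{n\ell}.$$
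The same argument applies to $y^-$. Finally, let $E$ run over a grid of mesh $1/n$. ∎

**Relaxation.** Let $x,y$ be solutions on $[0,T]$, and put $\Delta_s=L_{x(s)}-L_{y(s)}$. Let $E_0\in[-b,b]$ be determined by the initial data, and put $w=m_{sc}(E_0+{\rm i}0)$.

Call $(\tau,z)$ a *terminal point* if $T_0\le\tau\le T$, ${\rm Im}\,z=h$ and $|{\rm Re}\,z-E_0|\le\ell^8/n$. Attach to it the segment
$$z_s=z+(\tau-s)w,\qquad0\le s\le\tau,$$
whose height is $\eta_s\asymp h+\tau-s$.

**Proposition 6.** *Assume the following.*

*(R1) With high probability, for all $s$, both solutions lie in $[-4,4]$ and $|m_x|,|m_y|\le C$ for ${\rm Im}\,z\ge h$. At all terminal points, ${\rm Im}\,m_{x(\tau)}(z)\ge1/C$.*

*(R2) For all $k$ and $s$,*
$$|x_k(s)-y_k(s)|\prec n^{-1}+\ell^{-10}\big(|x_k(s)-E_0|+T-s\big).$$

*(R3) For every terminal point, $|{\rm Im}\,\mathcal A|\prec1/\ell$, where*
$$\mathcal A=\Delta_0(z_0)-\frac n2\int_0^\tau\Big[\big(m_{x(s)}(z_s)-w\big)^2-\big(m_{y(s)}(z_s)-w\big)^2\Big]ds .$$

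*Then $|x_k(T)-y_k(T)|\prec(n\ell)^{-1}$ for all $k$ with $|x_k(T)-E_0|\le h$. If the hypotheses hold only on an event determined by the initial data, the conclusion holds on that event.*

*Proof.* We first compare local averages. By (4.2), along the segment of a terminal point,
$$\Delta_\tau(z)=\mathcal A-\frac12\int_0^\tau(m_x'-m_y')(z_s)\,ds+\sqrt{\frac2n}\int_0^\tau\sum_k\Big(\frac1{x_k-z_s}-\frac1{y_k-z_s}\Big)dB_k .$$
From (R2),
$$|d_k|\prec n^{-1}+\ell^{-10}|x_k-z_s|\le2|x_k-z_s|/\ell. \tag{4.5}$$
From (R1), $n^{-1}\sum_k|x_k-z_s|^{-2}\le C/\eta_s$, and the integral of this bound is $O(\log n)$. So the first integral is $\prec\ell^{-1}$, and the martingale has quadratic variation $\prec\ell^{-2}$. Hence $|{\rm Im}\,\Delta_\tau(z)|\prec1/\ell$.

At time $\tau$, (4.5) also gives
$${\rm Im}\,\Delta_\tau(z)=\sum_l\int_{y_l}^{x_l}P_z=\sum_lP_z(x_l)\,d_l\,(1+\varepsilon_l),$$
with $|\varepsilon_l|\prec1/\ell$ and $\sum_lP_z(x_l)|d_l|\prec1$. Therefore, simultaneously at all terminal points,
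$$\Big|\sum_lP_z(x_l)\,d_l\Big|\prec1/\ell. \tag{4.6}$$

We now pass from averages to single particles. Apply Lemma 5 with $\beta(\xi)=\theta|\xi-E_0|$, and put $\tilde d_k=x_k-\tilde y_k$. For $s\in[T_0,T]$ we have $\tilde d_k\le d_k$ and
$$\big|\tilde d_k-d_k+\theta|y_k-E_0|\big|\prec\frac1{n\ell}. \tag{4.7}$$

Since $\theta\gg\ell^{-10}$, (R2) and (4.7) show that $\tilde d_k>0$ forces
$$|x_k-E_0|\prec\ell^7/n,\qquad\tilde d_k\prec1/n.$$
For such a $k$, the pair $(s,z)$ with $z=x_k+{\rm i}h$ is a terminal point. Also $|\tilde d_l|\prec n^{-1}+\theta|x_l-x_k|$ for every $l$. So with high probability
$$|\tilde y_k-\tilde y_l|\le2|x_k-x_l|+h.$$

Suppose that $\tilde d_k$ is positive and is the maximum over all $n$ indices. Every term in (4.4), written for $x$ and $\tilde y$, is then non-positive, and
$$\frac{d\tilde d_k}{ds}\le-\frac1{3nh}\sum_lP_z(x_l)(\tilde d_k-\tilde d_l)\le-\frac1{3h}\Big(\tilde d_k\,{\rm Im}\,m_x(z)-\frac1n\sum_lP_z(x_l)\,d_l\Big).$$
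By (R1) and (4.6), the maximum decays exponentially, at rate at least $c/h$, as long as it exceeds $n^\epsilon/(n\ell)$. Since $T-T_0=\ell h$, at time $T$ it is at most $n^\epsilon/(n\ell)$.

For $|x_k(T)-E_0|\le h$, (4.7) now gives the required upper bound on $d_k(T)$. The lower bound follows in the same way, using $-\beta$ and the minimum. ∎

## 5 Scalings and universality

Fix $K$ as in Proposition 4, with $D+1$ in place of $D$. Choose times
$$\ell^3/n=t_1<t_2<\dots<t_M=n^{-1/2},\qquad t_{i+1}\le\ell\,t_i\quad(i<M),$$
with $M$ bounded in terms of $\alpha$. Put $t_0=0$ and $t_{M+1}=t_*$.

For each $i$ we couple the bulk eigenvalues of $W_{t_i}$ and $W_{t_{i+1}}$ with error $\prec(n\ell)^{-1}$, outside an event of probability $n^{-D-1}$. We then compare $W_{t_*}$ with the GOE.

**The first step.** Apply Proposition 4(i) with $u=0$, $t=t_1$ and $\eta=(n\ell)^{-1}$. Let $x,y$ be the two spectra, and let $\Lambda=n^\epsilon$ with $\epsilon$ small.

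Suppose that $x_k-y_k>2\Lambda^2\eta$ for a bulk index $k$, and let $E$ be the midpoint of these two eigenvalues. Then $(N_y-N_x)(\xi)\ge1$ for $|\xi-E|\le\Lambda^2\eta$. With high probability the difference is at least $-\Lambda(1+n|\xi-E|)$ everywhere, and it vanishes outside $[-3,3]$. By (2.1),
$${\rm Im}(L_x-L_y)(E+{\rm i}\eta)\ge\pi-C\Lambda\big(\Lambda^{-2}+n\eta\log n\big)\ge1 .$$
This contradicts (3.1). Exchanging $x$ and $y$, we get $|x_k-y_k|\prec(n\ell)^{-1}$ on the event (3.1).

**The following steps.** Let $1\le i\le M$ and $T=t_i$. Couple $Z_{T,T}$ and $Z_{t_{i+1},T}$ by Proposition 4, with $\eta=T/\ell$. Case (i) applies when $i<M$, and case (ii) when $i=M$. We work on the event (3.1).

Run (4.1) from the two spectra for time $T$. Then $x(s)$ and $y(s)$ are distributed as the spectra of the admissible matrices $Z_{T,T-s}$ and $Z_{t_{i+1},T-s}$. At time $T$ these are $W_{t_i}$ and $W_{t_{i+1}}$. We check the hypotheses of Proposition 6 for every $E_0$ in the bulk. Hypothesis (R1) follows from (2.2).

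Consider first the height $\eta_*=2n^{-1/2}$, in the bulk. By (3.1) and Cauchy's estimate, $|\Delta_0|\le1$ and $|\Delta_0'|\le C\sqrt n$ there.

By Lemma 3, the drift in (4.3) is $\prec1$ at this height. The quadratic variation is at most $CT/(n^2\eta_*^3)\le C/n$. So $m_x$ and $m_y$ change by $\prec n^{-1/2}$ during $[0,T]$, and $|\Delta'_s|\prec\sqrt n$.

By (4.2), the drift of $\Delta_s$ is then $\prec\sqrt n$, and its quadratic variation is at most $CT/\eta_*\le C$. Thus $|\Delta_s|\prec1$ at height $\eta_*$.

Below this height, Lemma 3 gives $|\Delta''_s(z)|\prec({\rm Im}\,z)^{-2}$. Integrating downwards, we obtain in the bulk
$$|\Delta_s'(z)|\prec\frac1{{\rm Im}\,z},\qquad|\Delta_s(z)|\prec1\qquad(1/n\le{\rm Im}\,z\le\eta_*). \tag{5.1}$$

By (2.4), $|N_x-N_y|\prec1$ in the bulk. The lower bound on the density then gives $|x_k-y_k|\prec1/n$ for bulk particles. The other particles are at distance at least $c$ from $E_0$, and (2.3) gives $|x_k-y_k|\prec\ell^{-10}$ for them. This proves (R2).

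For (R3), note that $z_0$ has height at least $cT$, so $|\Delta_0(z_0)|\le1/\ell$. The whole segment lies below height $\eta_*$, and $|m_{sc}(z_s)-w|\le C/q$ on it. By (5.1) and (2.2),
$$\int_0^\tau n\,|m_x-m_y|\,|m_x+m_y-2w|\,ds\prec\int_0^\tau\frac1{\eta_s}\Big(\frac1q+\frac1{n\eta_s}\Big)ds\prec\frac1\ell .$$
Now apply Proposition 6 with $E_0$ in a grid of mesh $1/n$. This gives the required coupling.

**Comparison with the GOE.** Let $T=t_*$, taken small in terms of $\kappa$ and $b$. Start $x$ from the spectrum of $X_T$. Start $y^\circ$ from the spectrum of an independent copy of $\sqrt{1-T}\,G$. Then $x(T)$ is distributed as the spectrum of $W_{t_*}$, and $y^\circ(T)$ as a GOE spectrum.

Condition on the initial data. Let $F_s$ be the distribution function of the free convolution of the empirical law of $x(0)$ with the semicircle law of variance $s$. Let $\gamma_s$ be its quantile function and $\mathfrak m_s$ its Stieltjes transform. Put
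$$\mathfrak L_s(z)=n\int\log(\xi-z)\,dF_s(\xi),\qquad\text{so that}\quad\partial_s\mathfrak L_s=-\frac n2\mathfrak m_s^2 .$$
A superscript $\circ$ denotes the same objects for $y^\circ$. Put $\varphi_s=\gamma_s-\gamma_s^\circ$.

For $s\ge T/2$ and $\xi,\,k/n\in[\kappa/2,1-\kappa/2]$, the Appendix gives
$$|\varphi_s(\xi)|+|\partial_\xi\varphi_s(\xi)|+|\partial_s\varphi_s(\xi)|\prec\frac1q, \tag{5.2}$$
$$|x_k(s)-\gamma_s(k/n)|+|y^\circ_k(s)-\gamma^\circ_s(k/n)|\prec\frac1n. \tag{5.3}$$
It also shows that $\varphi=\varphi_T$ is holomorphic and $\prec1/q$ in a fixed neighbourhood of $[\kappa,1-\kappa]$.

Fix an index $j\in[\kappa n,(1-\kappa)n]$. Put
$$a=\varphi(j/n),\qquad E_0=\gamma_T(j/n),\qquad y=y^\circ+a.$$
We apply Proposition 6 to $x$ and $y$. Again (R1) follows from (2.2).

In the range of (5.3) we have
$$|x_k-y_k|\prec n^{-1}+q^{-1}\big(|k-j|/n+T-s\big),$$
and $|k-j|/n\prec|x_k-E_0|+T-s+n^{-1}$. Outside that range, $|x_k-E_0|+T-s\ge c$, and (2.3) applies. This proves (R2).

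For (R3), let $\mathfrak D_s(z)=\mathfrak L_s(z)-\mathfrak L_s^\circ(z-a)$, so that $\mathfrak D_0=\Delta_0$. If in the definition of $\mathcal A$ we replace $m_x,m_y$ by $\mathfrak m_s$ and $\mathfrak m_s^\circ(\cdot-a)$, we obtain exactly $\mathfrak D_\tau(z)$.

The Stieltjes transform of the semicircle law of variance $1-T+s$ equals $w$ at the point $E_0+(T-s)w$. This point is within $2\ell^8/n\le1/q$ of $z_s$. By the Appendix,
$$|\mathfrak m_s(z_s)-w|\prec\frac1q,\qquad|m_{x(s)}(z_s)-\mathfrak m_s(z_s)|\prec\frac1{n\eta_s},$$
and the same holds for $y$. Therefore
$$|\mathcal A-\mathfrak D_\tau(z)|\prec\int_0^\tau\frac1{\eta_s}\Big(\frac1q+\frac1{n\eta_s}\Big)ds\prec\frac1\ell .$$

It remains to bound ${\rm Im}\,\mathfrak D_\tau(z)$. The function $F_s(E)-F_s^\circ(E-a)$ vanishes at $(s,E)=(T,E_0)$. Its gradient is $\prec1/q$ for $s\ge T/2$ and $E$ in the bulk. It is $\prec1/q$ everywhere and has bounded support. So
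$$|F_\tau(E)-F_\tau^\circ(E-a)|\prec q^{-1}\big(|E-E_0|+T-\tau\big).$$
As in (2.1), this gives $|{\rm Im}\,\mathfrak D_\tau(z)|\prec\ell^8/q$. This proves (R3).

Since $|x_j(T)-E_0|\prec1/n$, Proposition 6 yields
$$|x_j(T)-y^\circ_j(T)-\varphi(j/n)|\prec\frac1{n\ell}.$$
The coupling of $x$ and $y^\circ$ does not depend on $j$, so this holds for all $j$ at once.

Finally, glue these couplings, whose number is bounded, along their common marginals. Since $\ell=n^{\alpha/20}$, Theorem 1 follows. ∎

**Ensembles with the same moments.** To prove Theorem 2, put $u=n^{-1/2}$. The steps above couple $S$ with $W_u$, and $\widehat S$ with $\widehat W_u$.

By the proof of Lemma 1, the entries of $X_u$ and $\widehat X_u$ have the same first $K$ moments. Replace the entries of one matrix by those of the other, one at a time. All the intermediate matrices are admissible.

Let $F$ be as in case (ii) of Proposition 4, with $\eta=u/\ell$. It is tame of size $1$. The Taylor expansion of Lemma 2 therefore gives
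$$|\mathbb EF(X_u)-\mathbb EF(\widehat X_u)|\le n^2q^{-K/2}.$$
For large $K$, it follows as before that $X_u$ and $\widehat X_u$ can be coupled to satisfy (3.1). The argument of the step $i=M$ then couples $W_u$ with $\widehat W_u$. ∎

**Limits of the result.** No coupling of all gaps below the spacing can hold on the boundary $\alpha=0$ of the sector. There a diluted matrix has a positive fraction of zero rows, and so a positive fraction of its gaps vanish.

Assumption (B) enters through Lemma 1. It excludes purely discrete entries, such as the three-point example of [1]. It allows that example as soon as the non-zero weights are smeared by any fixed amount. We have not treated the spectral edges or the ensemble with zero diagonal, and the exponent $\alpha/20$ has not been optimized.

## 6 Appendix

We collect the consequences of the addition law for a fixed matrix plus a GOE matrix that were used above.

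Fix $b<2$, and $T>0$ such that $b<2\sqrt{1-T}$. Let $F^{sc}_s$ and $m_s^{sc}$ refer to the semicircle law of variance $1-T+s$. Let $X$ be deterministic, with
$$\|X\|\le3,\qquad\sup_E|N_X(E)/n-F_0^{sc}(E)|\le\delta,\qquad\delta\to0.$$
In our applications (2.3) gives $\delta\prec1/q$.

For $0\le s\le T$, the Stieltjes transform $\mathfrak m_s$ of the free convolution is the unique solution in the upper half-plane of Pastur's equation [2]:
$$\mathfrak m_s(z)=m_X(\omega_s(z)),\qquad\omega_s(z)=z+s\,\mathfrak m_s(z). \tag{6.1}$$
It satisfies $\partial_s\mathfrak m=\mathfrak m\,\mathfrak m'$.

**Analyticity.** Free convolution does not increase the Kolmogorov distance [20]. So $|F_s-F_s^{sc}|\le\delta$, and $|\mathfrak m_s-m_s^{sc}|\le\pi\delta/\eta$.

Let $s\ge T/2$. The function $\omega^{sc}(z)=z+s\,m_s^{sc}(z)$ continues holomorphically to a fixed convex neighbourhood of the rectangle $|E|\le b$, $0\le\eta\le3$. There ${\rm Im}\,\omega^{sc}\ge c$.

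Put $\Psi(\omega)=\omega-s\,m_X(\omega)$. Then $\Psi(\omega^{sc}(z))=z+O(\delta)$ on this neighbourhood. On a slightly smaller one, $\Psi\circ\omega^{sc}$ therefore has a holomorphic inverse of the form $z+O(\delta)$. By uniqueness in (6.1),
$$\omega_s=\omega^{sc}\circ(\Psi\circ\omega^{sc})^{-1}.$$
Thus $\mathfrak m_s$ continues holomorphically to that neighbourhood, with
$$|\mathfrak m_s-m_s^{sc}|\le C\delta,\qquad{\rm Im}\,\omega_s\ge c.$$

On the real axis, $\partial_EF_s={\rm Im}\,\mathfrak m_s/\pi$ and $\partial_sF_s={\rm Im}(\mathfrak m_s^2)/2\pi$. So on $[-b,b]$ the function $F_s$ is within $C\delta$ of $F^{sc}_s$, together with its first derivatives in $(s,E)$ and its holomorphic continuation in $E$. The density is bounded below there, so the same holds for the quantile functions. This gives (5.2) and the analyticity of $\varphi$.

**Fluctuations.** Let $H=X+\sqrt s\,G$, with $s\ge T/2$. We use the bulk local law for deformed Wigner matrices ([21, Theorem 2.2]; see also [22, Section 12]). It applies because $X$ is bounded and the density is bounded below. For $E$ in the bulk and $n^{-1+\epsilon}\le\eta\le3$, it states that
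$$\big|R_{ij}(z)-\big((X-\omega_s(z))^{-1}\big)_{ij}\big|\prec\frac1{\sqrt{n\eta}},\qquad|m_H(z)-\mathfrak m_s(z)|\prec\frac1{n\eta}. \tag{6.2}$$
For the GOE, the self-consistent equation of [21] differs from (6.1) by a term of norm $O(1/n)$. By the stability of that equation in the bulk, this does not affect (6.2). By monotonicity, (6.2) extends to $\eta\ge1/n$.

The two deterministic functions in (6.2) have bounded derivatives. Cauchy's estimate therefore gives, for $n^{-1+\epsilon}\le\eta\le2$,
$$|R'_{ij}|\prec1+\frac1{\eta\sqrt{n\eta}},\qquad|m_H'|\prec1+\frac1{n\eta^2}. \tag{6.3}$$
With $b>b_1$ and $s=T=t_*$, these are the bounds used in Lemma 3.

Now let $s\in[0,T]$ be arbitrary and $\eta\ge c$. Follow the line $z_r=z+(s-r)\mathfrak m_s(z)$, $0\le r\le s$, along which $\mathfrak m_r(z_r)$ is constant. The difference $m_{x(r)}(z_r)-\mathfrak m_r(z_r)$ starts at zero. By (4.3), its drift is
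$$(m_x-\mathfrak m)\,m_x'+O(n^{-1}\eta^{-3}),$$
and its quadratic variation is at most $2n^{-2}\eta^{-4}$. Since $|m_x'|\le c^{-2}$, Gronwall's inequality gives
$$|m_{x(s)}(z)-\mathfrak m_s(z)|\prec\frac1{n\eta^2}\qquad(\eta\ge c). \tag{6.4}$$
This covers the part $s\le T/2$ of the segments in Section 5.

Finally, let $s\ge T/2$. Integrate (6.2) and (6.4) along the vertical line from $E+{\rm i}\infty$ to $E+{\rm i}/n$, using the trivial bound $C\eta^{-2}$ for $\eta>n$. We get
$$|L_{x(s)}-\mathfrak L_s|(E+{\rm i}/n)\prec1$$
in the bulk. By (2.4), $|N_{x(s)}-nF_s|\prec1$ there. Since the density is bounded below, (5.3) follows.
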